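# Computing the Semantics of Acyclic Logic Programs Exactly in the Mean by Stochastic Recurrent Networks under Bounded Oblivious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölldobler, Kalinke and Störr showed that recurrent neural networks approximate the model of an acyclic first order logic program with an injective level mapping, using a new network for each accuracy. We show that for every acyclic program one finite 3-layered recurrent network encodes the entire model exactly in its mean output, although every unit is disturbed at every step. The network has exact rational weights, threshold and saturated linear hidden units, and random sources. The noise is bounded by an absolute constant and is oblivious, i.e. independent of the sources. Otherwise it is arbitrary, and it does not change the limiting mean at all. Each ground atom occupies a block of digits of this mean, at a position exponential in the space needed to decide it. The averaging time that we guarantee for reading a digit is exponential in its position. Under the same assumptions one fixed network, given a first order entailment problem as a periodic input, has a positive long-run mean if the entailment holds and mean exactly zero otherwise. We also prove a converse, which yields a characterization of PSPACE, and show that randomness, analog units and obliviousness are all needed. The construction stores counters in the number of vanishing moments and in the polynomial degree of signed distributions.

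**Keywords:** Recurrent Neural Networks, Logic Programs, Model Generation, Analog Noise, Counter Machines.

## 1. Introduction

An agent that reasons in first order logic is concerned with infinitely many ground atoms. An agent made of neurons has finitely many parts, and none of them works precisely. Connectionist model generation has to reconcile these two facts. In this article we show that imprecision of a fixed size need not remove any part of a first order model from a finite network, provided that the model is read from a firing rate.

For propositional programs there is no conflict. Hölldobler and Kalinke [10] translated the meaning function $T_P$ of such a program $P$ into a 3-layered network of threshold units, which ignores small disturbances. The first order case was opened by Hölldobler, Kalinke and Störr [11]. They encode an interpretation $I$ by the real number $R(I)=\sum_{A\in I}4^{-\|A\|}$, where $\|\ \|$ is an injective level mapping. If $P$ is acyclic with respect to this mapping, then for each $N$ some recurrent network finds the truth values of all atoms of level below $N$. They chose approximation as their goal because they expected fault tolerance to cost either correctness or completeness. Later work extended the approximation to other operators [9], related it to iterated function systems [3], and made the networks constructible and trainable [4].

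If arithmetic is exact, the network need not depend on the accuracy. Finite networks with rational weights simulate Turing machines [19], and a single recurrent network can converge to any given continuous function on an interval [1]. These constructions keep their data in ever finer digits of the activations, which noise of a fixed size overwrites.

What is known about such noise supports the expectation of [11]. Casey [7] and Maass and Orponen [12] proved, for broad classes of noise, that bounded analog systems reliably recognize only regular languages. Gaussian noise leaves even fewer [13]. Braverman, Grigo and Rojas [5] showed that noise typically makes the stationary behavior of a computable system computable, and Braverman, Rojas and Schneider [6] bounded the space needed for this under Gaussian noise.

These results do not say how much can be contained in the mean output of a noisy network. The mean is a real number, and it can be measured to any precision by observing long enough. But one expects it to depend on the noise, so that all but its first few digits are meaningless when the noise is unknown. Can the mean be completely independent of the noise? Can such a number encode the model of a first order program? Can it reflect logical consequence?

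We answer these questions positively. Our networks have the architecture of [11], with threshold and saturated linear hidden units, exact rational weights and some random sources. Every unit is disturbed at every step by an amount of at most $\eta$, where $\eta$ is an absolute constant. The disturbances may be biased, correlated or chosen by an adversary who knows the network, but they must not depend on the outcomes of the sources. In this setting we prove the following.

- For every acyclic program there is one network whose expected output converges exponentially fast to a number that encodes the whole model. This number is the same for all initial states and all disturbances. The encoding is a block version of $R$, with levels exponential in the space needed to decide the atoms.
- There is one network whose long-run mean output is positive if a periodically presented first order entailment holds, and is exactly zero if it does not.
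- Only decidable interpretations can be encoded in this way with a computable level mapping. For an explicit family of quasi-polynomial level mappings one obtains exactly the interpretations in PSPACE.

The means involved can be extremely close to zero. Hence there is no contradiction with [12], where a fixed reliability is required, and we do not obtain an efficient inference method.

The construction rests on one observation. A disturbance translates the distribution of an activation. A translation changes neither the number of vanishing moments of a signed measure nor the degree of a polynomial density, and it also preserves the first nonvanishing moment and the leading coefficient. We use these two integers as counters. Each is a defective counter, but each detects the errors of the other.

Several ingredients are classical. Difference operators commute with translations and lower degrees [15]. Comparison with a uniform random number makes a threshold linear in the mean, as in dithering [17]. Signed weights can be expressed by probabilities [20], and unreliable counters can be checked against a global count [16]. Analog networks with random sources were studied in [18]. To our knowledge, the simulation of counter machines by quantities that are invariant under noise is new.

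Section 2 recalls logic programs and counter machines. Sections 3 and 4 define the networks and the encoding. Section 5 describes the two kinds of counters, and Section 6 assembles them into a network. Sections 7 and 8 apply this to model generation and to deduction. Section 9 contains the converse results, and Section 10 discusses what remains open. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Logic Programs

A *logic program* $P$ is a finite set of clauses $A\leftarrow L_1,\dots,L_m$, where $A$ is an atom and the $L_i$ are literals over a finite first order alphabet. We assume that the set $B_P$ of ground atoms is infinite, and we fix an effective enumeration $A_1,A_2,\dots$ of it without repetitions. An *interpretation* is a set $I\subseteq B_P$. Its complexity is that of the set $\{n\mid A_n\in I\}$, with $n$ written in binary.

The *meaning function* $T_P$ maps $I$ to the set of heads of those ground instances of clauses whose bodies are true in $I$. A *level mapping* assigns a positive integer to each ground atom. The program is *acyclic* if there is a level mapping under which the head of every ground instance of a clause has a higher level than every atom in its body. This mapping need not be injective.

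**Theorem 1.** (Apt and Bezem [2]) *If $P$ is acyclic, then $T_P$ has a unique fixed point $M_P$, and $M_P$ is decidable.*

We call $M_P$ the model of $P$.

### 2.2. Counter Machines

A *counter machine* has counters $c_1,\dots,c_k$, finitely many states, one of which is initial, and finitely many transitions between states. Each transition carries a set of input symbols on which it is allowed and one of the operations

$$\mathsf{inc}\ i,\quad \mathsf{dec}\ i,\quad \mathsf{zero}\ i,\quad \mathsf{skip},\quad \mathsf{accept},\quad \mathsf{reject}.$$

The last two are *final* and lead to a state without outgoing transitions. Every step consumes one input symbol. A machine without input is treated as one with a one-letter alphabet.

A *path* is a sequence of consecutive transitions that begins in the initial state and ends with a final operation. It *reads* a word if each of its transitions is allowed on the corresponding symbol. The counters start at $0$. A sequence of operations is *legal* if $\mathsf{dec}\ i$ occurs only when $c_i>0$, $\mathsf{zero}\ i$ only when $c_i=0$, and the final operation only when all counters are $0$. A *run* is a path whose operations are legal.

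We use the following standard fact [8, 14]. Every Turing machine can be simulated by a deterministic counter machine, with a number of counters that does not depend on the Turing machine. A halting computation in space $S$ takes $2^{O(S)}$ steps of the counter machine. This includes converting between counter values and binary notation.

## 3. Noisy Recurrent Networks

As in [11], a network has linear input and output layers and one hidden layer, and the output layer is fed back to the input layer. A hidden unit is either a *threshold unit*, which yields $1$ for a positive argument and $0$ otherwise, or a *ramp unit*, which computes the saturated linear function $\min(1,\max(0,z))$.

Some input units are *sources*. There are finitely many fair coins with values in $\{0,1\}$, and one source $U$ that is uniform on $[-\frac12,\frac12]$. They are independent and are drawn anew at every step. Further input units may receive the bits of an external symbol.

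**Definition 1.** A *network* consists of rational matrices $W,V$, a rational vector $\theta$, and a vector $\phi$ of threshold and ramp functions. Given an initial state $x_0$, source values $\omega_t$ and input symbols $a_t$, it evolves by

$$u_t=(x_t,\omega_t,a_t)+\xi^{\rm in}_t,\qquad h_t=\phi(Wu_t+\theta+\xi_t^{\rm hid}),\qquad x_{t+1}=Vh_t+\xi_t^{\rm out}.$$

A *perturbation of size $\eta$* is any fixed choice of the vectors $\xi_t^{\rm in},\xi_t^{\rm hid},\xi_t^{\rm out}$, $t\ge0$, with all components in $[-\eta,\eta]$.¹ The *signal* $y_t$ is $+1$ if the first component of $x_t$ exceeds $\frac12$, and $-1$ otherwise.

Expectations are taken over the sources. We write $\bar y_T=\frac1T\sum_{t=1}^{T}y_t$.

**Definition 2.** A network without external input *holds* the number $\rho$ *at noise level* $\eta$ if there are constants $C$ and $\lambda<1$ such that

$$|\mathbb E\,y_t-\rho|\le C\lambda^t$$

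for all $t$, all real initial states and all perturbations of size $\eta$.

The same $\rho$ must serve for all perturbations. By conditioning, the estimate extends to any random noise that is bounded by $\eta$ and independent of the sources. Such noise is called *oblivious*. It need not be centered, stationary or independent between units.

## 4. Representing Interpretations by Real Numbers

The encoding $R$ gives each atom one quaternary digit. We give it a block of digits.

**Definition 3.** Let $\|\ \|$ be a level mapping with $\|A_{n+1}\|\ge\|A_n\|+2$ for all $n$. The $n$-th *block* consists of the positions $\|A_n\|,\dots,\|A_{n+1}\|-2$ after the quaternary point. A number $\rho$ *represents* $I$ if

$$\rho=\sum_{A_n\in I}w_n,$$

where each $w_n$ is a positive number whose nonzero quaternary digits all lie in the $n$-th block.

Thus an atom is true iff its block is nonzero, and consecutive blocks are separated by a zero. The number $R(I)$ is the special case $w_n=4^{-\|A_n\|}$. The level mapping only determines where the atoms are stored. It need not witness the acyclicity of a program.

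**Proposition 1.** *Let $\rho$ represent $I$.*

*(i) If $|\rho'-\rho|\le4^{-\|A_{n+1}\|}$, then rounding $\rho'$ to $\|A_{n+1}\|-2$ quaternary places gives the first $n$ blocks of $\rho$, and hence the truth values of $A_1,\dots,A_n$.*

*(ii) If $\rho$ is rational and the lengths of the blocks tend to infinity, then $I$ is finite or cofinite.*

## 5. Storing Counters in Noisy Units

We first describe the analog part of the network on its own. Fix a sequence of operations, legal or not, in which exactly the last one is final. Each step has its own fair sign $\beta\in\{-1,+1\}$ and its own uniform number $U\in[-\frac12,\frac12]$. One more uniform number $U_0$ is used for initialization. All of these are independent.

The letter $e$ stands for a disturbance with $|e|\le\frac1{32}$. It may have a different value at each occurrence and at each step, but it does not depend on the random variables. A bracket $[\,\cdot\,]$ is $1$ if the condition in it holds and $0$ otherwise.

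There are $k+1$ *registers*. Register $i$ has a value $z_i$, which is always clipped to $[-\frac12,\frac12]$, and a *factor* $F_i\in\{-1,0,1\}$, which is initially $1$. At each step the factor is updated using the old value.

For $1\le i\le k$, register $i$ is *contracting*. It starts with $z_i=e$ and is updated as follows.

| operation | $F_i$ is multiplied by | new value of $z_i$ |
|---|---|---|
| $\mathsf{inc}\ i$ | $\beta$ | $z_i/2+\beta/16+e$ |
| $\mathsf{dec}\ i$ | $[z_i+U+e>0]$ | $z_i/2+e$ |
| $\mathsf{zero}\ i$ | $1$ | $e$ |
| any other | $1$ | $z_i/2+e$ |

Register $0$ is *expanding*. It starts with $z_0=U_0+e$ and is updated as follows.

| operation | $F_0$ is multiplied by | new value of $z_0$ |
|---|---|---|
| any $\mathsf{inc}$ | $[z_0+U+e>0]$ | $2z_0+e$ |
| any $\mathsf{dec}$ | $\beta$ | $2z_0-\beta/16+e$ |
| $\mathsf{zero}$, $\mathsf{skip}$ | $1$ | $2z_0+e$ |
| final | $\beta\,[z_0+\beta/16+e>0]$ | $2z_0+e$ |

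Consider, for example, the sequence $\mathsf{inc}\ 1,\ \mathsf{dec}\ 1,\ \mathsf{accept}$. After the first step we have $F_1=\beta$, and $z_1$ is $\beta/16$ plus a constant. The bracket in the second step equals $1$ with probability $\frac12+\beta/16+\delta$, where $\delta$ collects the disturbances. Hence

$$\mathbb E F_1=\mathbb E\big[\beta\,(\tfrac12+\tfrac{\beta}{16}+\delta)\big]=\tfrac1{16},$$

whatever $\delta$ is. If the decrement is omitted, the sequence is illegal, and indeed $\mathbb EF_1=\mathbb E\beta=0$. If the increment is omitted, then $\mathbb EF_1=\frac12+\delta$, which is nonzero and depends on the noise. In that case, however, the decrement makes register $0$ subtract two translates of a constant density. This gives $\mathbb EF_0=0$, which removes the unwanted term.

The next two propositions describe the general situation. All counter values refer to the moment before a step.

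**Proposition 2.** *Let $1\le i\le k$. Compute $c_i$ with the convention that $\mathsf{dec}\ i$ leaves an empty counter empty.*

*(i) If $c_i>0$ at some operation $\mathsf{zero}\ i$ or at the final step, then $\mathbb EF_i=0$.*

*(ii) If this does not happen, and no $\mathsf{dec}\ i$ occurs with $c_i=0$, then $\mathbb EF_i$ is the product over all steps of $2^{-c_i}\alpha$. Here $\alpha=(c_i+1)/16$ for $\mathsf{inc}\ i$, $\alpha=2$ for $\mathsf{dec}\ i$, and $\alpha=1$ otherwise.*

**Proposition 3.** *Let $s$ be the number of earlier increments minus the number of earlier decrements.*

*(i) If some decrement occurs with $s=0$, then $\mathbb EF_0=0$.*

*(ii) If this does not happen, and $s=0$ at the final step, then $\mathbb EF_0$ is the product over all steps of $2^{-s}\alpha$. Here $\alpha=1/4$ for an increment, $\alpha=s/32$ for a decrement, $\alpha=1/16$ for the final step, and $\alpha=1/2$ otherwise.*

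In the cases that these propositions leave open, the expectations can depend on the noise. But whenever one register is in such a case, another register has expectation zero.

**Corollary 1.** *If the sequence is illegal, then $\mathbb E[F_0F_1\cdots F_k]=0$. If it is legal, then this expectation is the product over all steps of $4^{-s}\gamma$, where $s=c_1+\dots+c_k$ and*

$$\gamma=\begin{cases}(c_i+1)/64&\text{for }\mathsf{inc}\ i,\\ s/16&\text{for }\mathsf{dec}\ i,\\ 1/2&\text{for }\mathsf{zero}\ i\text{ and }\mathsf{skip},\\ 1/16&\text{for the final step.}\end{cases}$$

*In particular, it is positive exactly for the legal sequences, and it never depends on the disturbances.*

## 6. Mapping a Counter Machine to a Network

The network cannot inspect its counters, since they are properties of a distribution. Instead it chooses transitions at random and occasionally starts anew. It keeps the product of the factors in two bits and emits this product whenever a path has been completed. By Corollary 1, only the runs contribute to the mean.

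**Definition 4.** Given a counter machine, let $r$ be least such that $2^r$ exceeds the number of transitions. The *weight* of a run of length $L$ is

$$\pm\,2^{-r(L+1)}\prod_{\text{steps}}4^{-s}\gamma,$$

with the sign $+$ if it accepts and $-$ if it rejects. For an input sequence $(a_t)_{t\in\mathbb Z}$, let $\rho_t$ be the total weight of the runs that read a suffix of $\dots a_{t-1}a_t$.

The series defining $\rho_t$ converges absolutely, as the proof of the next theorem shows.

**Theorem 2.** *For every $k$ there is an $\eta>0$ with the following property. For every machine with $k$ counters there are a network with $3(k+1)$ ramp units and constants $C$, $d$ and $\lambda<1$ such that*

$$|\mathbb E\,y_t-\rho_{t-d}|\le C\lambda^t$$

*for all $t\ge0$, all input sequences, all initial states and all perturbations of size $\eta$. If the input is periodic, then $\bar y_T$ converges to the average of $\rho_t$ over one period, almost surely and with mean square error $O(1/T)$.*

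In particular, for a machine without input the network holds the total weight of all runs. The machines in the next two sections have a bounded number of counters, so that one absolute constant $\eta_0>0$ serves for all of them.

## 7. Generating the Model $M_P$

We now use a machine with one run for each true atom. The weight of a run is a finite quaternary fraction. By prolonging the run in a controlled way we move its digits into the block of that atom.

**Theorem 3.** *Let $I$ be an interpretation and let $g:\{1,2,\dots\}\to\{2,3,\dots\}$ be strictly increasing. Suppose that $g(n)$ and the truth value of $A_n$ in $I$ can be computed from $n$ in space $O(\log g(n))$. Then for every sufficiently large integer $q$ there is a network that holds, at noise level $\eta_0$, a number $\rho$ representing $I$ with respect to*

$$\|A_n\|=g(n)^q.$$

*For every initial state and every perturbation of size $\eta_0$, the average $\bar y_T$ converges to $\rho$ almost surely and with mean square error $O(1/T)$.*

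The theorem applies to every such $g$, so the level mapping can be chosen from a space bound for $I$. For example, if $I$ is decidable in linear space, then the polynomial levels $(n+1)^q$ suffice. Every decidable interpretation admits some $g$, and Theorem 1 gives our main application.

**Corollary 2.** *For every acyclic logic program $P$ there are a computable level mapping and a single network that holds, at noise level $\eta_0$, a number representing $M_P$.*

This includes programs such as $q(a)\leftarrow p(f(X))$, which are excluded in [11] because no injective level mapping makes them acyclic.

By Proposition 1 and Chebyshev's inequality, an average over $O(16^{\|A_{n+1}\|})$ steps gives the truth values of $A_1,\dots,A_n$ with probability at least $0.99$. Alternatively, one may average over that many copies of the network, with independent sources, after $O(\|A_{n+1}\|)$ steps. In neither case does a higher accuracy require other weights or less noise.

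## 8. Answering Queries

Logical consequence is only recursively enumerable. It can nevertheless be expressed by the sign of a mean. We *present* a binary word $v$ to a network by supplying the periodic input $\#v\#v\#v\dots$

**Theorem 4.** *Let $Q^+$ and $Q^-$ be disjoint recursively enumerable sets of binary words. There is a network with the following property. If $v$ is presented, then for every initial state and every perturbation of size $\eta_0$ the average $\bar y_T$ converges almost surely to a number $\rho(v)$ that depends only on $v$. Moreover,*

$$\rho(v)>0\iff v\in Q^+,\qquad \rho(v)<0\iff v\in Q^-.$$

Let $Q^-$ be empty, and let $Q^+$ consist of the codes of the pairs $(\Gamma,\varphi)$ in which the finite set $\Gamma$ of first order sentences entails the sentence $\varphi$. We obtain one fixed network that is correct and complete for first order logic in the mean, under all oblivious noise bounded by $\eta_0$. In particular, it is undecidable whether the long-run mean of this network on a given word is zero.

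## 9. Limits of Exact Computation under Noise

The levels in Theorem 3 are exponential in the space needed to decide the atoms. The following theorem shows that, up to a polynomial in the exponent, this is unavoidable. Its proof adapts the finite rank approximation of [5, 6]. Since the number held does not depend on the noise, we are free to compute it under noise with a polynomial density.

**Theorem 5.** *If a network holds $\rho$ at some positive noise level, then a rational number within $2^{-N}$ of $\rho$ can be computed in work space $(\log N)^{O(1)}$.*

**Corollary 3.** *Call $I$ attainable for a level mapping if some network holds, at some positive noise level, a number that represents $I$ with respect to this mapping.*

*(i) If $I$ is attainable for a computable level mapping, then $I$ is decidable.*

*(ii) $I$ is in PSPACE iff, for some integers $j\ge0$ and $q\ge2$, it is attainable for*

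$$\|A_n\|=(n+1)^{\,q\lceil\log_2(n+1)\rceil^j}.$$

Three features of our setting are also indispensable.

**Proposition 4.** *Consider a network without external input, started at $x_0=0$. Let $\eta>0$, and suppose that $\mathbb E\,\bar y_T$ converges to the same number $\rho$ for all perturbations of size $\eta$. Then $\rho$ is rational in each of the following cases:*

*(i) the network has no sources;*

*(ii) the network has no ramp units;*

*(iii) the convergence to $\rho$ persists when the disturbances may depend on the current activations.*

If the lengths of the blocks tend to infinity, as they do in Theorem 3, then by Proposition 1 such a network represents only a finite or cofinite interpretation.

## 10. Discussion and Future Work

We have shown that one finite stochastic network can hold the complete model of an acyclic first order program while all its units are subject to bounded oblivious noise. At any moment the network has only a bounded amount of reliable memory. The unbounded counters reside in the distribution of its states, in quantities that the noise does not change. In this sense fault tolerance costs neither correctness nor completeness. It costs observation time, and the bound of Section 7 on this time is doubly exponential in the space bound for the atoms concerned.

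The networks keep the architecture of [11], and they keep the exponential convergence from every initial state. They do not iterate $T_P$, however. They are built from a decision procedure for $M_P$, and we make no claim about training them.

Several questions remain open. Our proof needs exact weights and an activation function that is affine on an interval. We do not know whether logistic units admit a comparable result, or what can be achieved under Gaussian noise. The integer factors in Corollary 1 are the reason for using blocks, and we do not know whether the number $R(M_P)$ itself can be held for the level mappings of Theorem 3. Finally, Theorems 3 and 5 leave a polynomial gap in the space bound. Closing it would determine exactly which programs can be treated with polynomial levels.

## Appendix

**Proof of Proposition 1:** (i) Put $\ell=\|A_{n+1}\|$. The number $4^{\ell-2}\rho$ is the sum of the integer formed by the first $n$ blocks and a remainder in $[0,\frac14]$. Replacing $\rho$ by $\rho'$ changes it by at most $\frac1{16}$, so rounding returns that integer.

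(ii) The expansion given by the blocks has infinitely many zeros. It is therefore the standard expansion of $\rho$ and is eventually periodic. If the period consists of zeros, then $I$ is finite. Otherwise every sufficiently late block contains a whole period and is nonzero. □

For the next two proofs let $J=[-\frac14,\frac14]$ and $h=\frac1{16}$. The factor and the value of a register before a step are independent of the variables $\beta$ and $U$ of that step. For $z\in J$ we have $|z+e|<\frac12$, and hence

$$\Pr(z+U+e>0)=\tfrac12+z+e. \tag{A1}$$

**Proof of Proposition 2:** Since $\frac18+\frac1{16}+\frac1{32}<\frac14$, the value $z_i$ stays in $J$ and is never clipped. For a polynomial $f$ let $\mu(f)=\mathbb E[F_if(z_i)]$ before a step, and let $\mu'(f)$ be the same quantity after it. By the table and (A1) we have $\mu'(f)=\mu(\tilde f)$, where

$$\tilde f(z)=\begin{cases}\frac12\big(f(\frac z2+e+h)-f(\frac z2+e-h)\big)&\text{for }\mathsf{inc}\ i,\\ (\frac12+z+e')\,f(\frac z2+e)&\text{for }\mathsf{dec}\ i,\\ f(e)&\text{for }\mathsf{zero}\ i,\\ f(\frac z2+e)&\text{otherwise.}\end{cases}$$

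Here $e$ and $e'$ are the disturbances of this step. Let $f$ be monic of degree $m$. In the first case $\tilde f$ has leading term $mh2^{1-m}z^{m-1}$, and it is zero if $m=0$. In the second case its leading term is $2^{-m}z^{m+1}$, and in the last case it is $2^{-m}z^m$.

Suppose that $\mu$ vanishes on all polynomials of degree below $c_i$. This holds vacuously at the beginning. The degrees just computed show that it is preserved by every operation other than $\mathsf{zero}\ i$. In particular, after a decrement of an empty counter the claim is again vacuous. An operation $\mathsf{zero}\ i$ gives $\mu'(f)=f(e)\mu(1)$. If $c_i=0$ there is nothing to check. If $c_i>0$, then $\mu(1)=0$, so $\mu'$ and all its successors vanish identically. The final step does not change $F_i$, so $\mathbb EF_i=\mu(1)$ at that step. This proves (i).

For (ii) we follow the number $\mu(z^{c_i})$, which is initially $1$. As $\mu$ annihilates lower powers, only leading terms matter. The number is multiplied by $(c_i+1)h2^{-c_i}$ at $\mathsf{inc}\ i$, by $2^{1-c_i}$ at $\mathsf{dec}\ i$, by $1=2^{-c_i}$ at $\mathsf{zero}\ i$, and by $2^{-c_i}$ otherwise. At the end $c_i=0$, so it equals $\mathbb EF_i$. □

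**Proof of Proposition 3:** We claim that before each step, as long as $s$ has not become negative, there is a polynomial $p$ of degree at most $s$ such that

$$\mathbb E[F_0f(z_0)]=\int f(z)\,p(z)\,dz \tag{A2}$$

for every bounded measurable $f$ that vanishes outside $J$. Initially this holds with $p=1$.

Let $f$ be such a function and let $|\delta|\le\frac3{32}$. Clipping does not affect the value of $f$. Moreover, $z\mapsto f(2z+\delta)$ again vanishes outside $J$. Hence (A2) applies to this function, and (A1) is valid wherever it is nonzero. A change of variables shows that (A2) holds after a non-final step with

$$p'(z)=\begin{cases}\frac12\big(\frac12+\frac{z-e}2+e'\big)\,p\big(\frac{z-e}2\big)&\text{for an increment},\\ \frac14\Big(p\big(\frac{z-e+h}2\big)-p\big(\frac{z-e-h}2\big)\Big)&\text{for a decrement},\\ \frac12\,p\big(\frac{z-e}2\big)&\text{otherwise.}\end{cases}$$

The degrees are at most $s+1$, $s-1$ and $s$, respectively. The coefficient at this degree is the coefficient of $z^s$ in $p$, multiplied by $2^{-s-2}$, $s\,2^{-s-5}$ and $2^{-s-1}$, respectively. A decrement with $s=0$ gives $p'=0$, and then (A2) holds with the zero polynomial at all later steps.

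At the final step, the average of $\beta[z+\beta h+e>0]$ over $\beta$ is $\frac12$ on the interval $(-h-e,\,h-e]\subseteq J$ and $0$ elsewhere. Therefore

$$\mathbb EF_0=\frac12\int_{-h-e}^{h-e}p(z)\,dz.$$

In case (i) this is $0$. In case (ii) $p$ is a constant and the result is $p/16$. □

**Proof of Corollary 1:** At $\mathsf{inc}\ i$, the variable $\beta$ is used only by register $i$, and $U$ only by register $0$. At $\mathsf{dec}\ i$ it is the other way round. The number $U_0$ and the last $\beta$ are used only by register $0$. Thus $F_0,\dots,F_k$ depend on disjoint sets of independent variables, and $\mathbb E[F_0\cdots F_k]=\prod_i\mathbb EF_i$.

Suppose that this product is nonzero. By Proposition 3(i), $s$ is never negative. By Proposition 2(i), the counters $c_i$ defined there pass all their zero tests and are empty at the final step. At every moment

$$c_1+\dots+c_k=s+(\text{number of earlier decrements of an empty counter}).$$

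At the final step the left side is $0$ and both terms on the right are nonnegative. So no empty counter was decremented, and the sequence is legal. For a legal sequence, part (ii) of both propositions applies, and multiplication gives the stated formula. □

**Proof of Theorem 2:** Put $K=3k+16$ and $\eta=1/(32(2K+9))$.

*(a) Errors.* Call an output unit together with the input unit that it feeds a *line*. Its *clean value* at time $t\ge1$ is the corresponding component of $Vh_{t-1}$. A hidden unit sees each line, source and input bit with an additive error of at most $2\eta$. The absolute values of the weights entering any hidden unit will sum to at most $K+4$. So for $t\ge1$ its argument equals the argument computed from the clean values plus a number $e$ with

$$|e|\le(2(K+4)+1)\,\eta=\tfrac1{32}.$$

This number depends only on the unit, the time and the perturbation. From now on we speak of clean values.

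*(b) Commands.* Threshold units compute negation, binary conjunction and copying with margin $\frac12$, and hence without error. We give each such gate its own line. A layered circuit then computes any fixed Boolean function of the coins and input bits of two consecutive steps, with a constant delay. After a constant number $t_0\ge1$ of steps its results no longer depend on the initial state. We index coins and input symbols by the time at which these results arrive. This shift is absorbed in $d$.

At each time, $r$ coins select an *instruction* $\iota_t$. One of the $2^r$ outcomes means $\mathsf{start}$, each transition is assigned one outcome, and the remaining outcomes are void. Another coin gives the sign $\beta_t$. Step $t$ is *admissible* if $\iota_t$ is a transition that is allowed on $a_t$ and leaves the state in which $\iota_{t-1}$ ends. Here $\mathsf{start}$ ends in the initial state, and a void instruction ends in no state. The circuit supplies $\beta_t$ and the command bits used below. All of them are Boolean functions of $\iota_{t-1},\iota_t,\beta_t,a_t$.

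*(c) Memory.* There are $k+3$ memory lines. They carry the numbers $z_i+\frac12$ for $0\le i\le k$, a token $\tau$, and a bit $S$ that stands for the sign $\sigma=2S-1$. Each memory line has several *modes*, and for $t\ge t_0$ the commands select exactly one of them. A mode has one hidden unit, with argument

$$f+K(m-1),$$

where $m$ is its command bit and $f$ is an affine expression. The line is the sum of the units of its modes. The modes are the following.

- Register $i\ge1$ has three ramp units. For $\mathsf{start}$ and $\mathsf{zero}\ i$ we take $f=\frac12$. For $\mathsf{inc}\ i$ we take $f=\frac12+z_i/2+\beta/16$. Otherwise $f=\frac12+z_i/2$.
- Register $0$ has three ramp units. For $\mathsf{start}$ we take $f=\frac12+U$. For a decrement we take $f=\frac12+2z_0-\beta/16$. Otherwise $f=\frac12+2z_0$.
- The token has $k+5$ threshold units. For $\mathsf{start}$ we take $f=\frac12$, and for any other step that is not admissible $f=-\frac12$. For an admissible step we take $f=\psi+2(\tau-1)$. Here $\psi$ is $z_0+U$ for an increment, $z_i+U$ for $\mathsf{dec}\ i$, $z_0+\beta/16$ for a final operation, and $\frac12$ otherwise.
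- The sign has three threshold units, with $f=\frac12$, $f=S-\frac12$ and $f=\frac12-S$. They set, keep and invert it. The commands set $\sigma$ to $+1$ at $\mathsf{start}$. They multiply it by $\beta$ at increments, decrements and $\mathsf{accept}$, multiply it by $-\beta$ at $\mathsf{reject}$, and keep it otherwise.

Whatever the initial state, every memory line lies in $[0,k+5]$ for $t\ge1$. Hence $f\le K-1$, and from time $t_0$ on the units of unselected modes yield exactly $0$. After time $t_0$, therefore, each $z_i$ lies in $[-\frac12,\frac12]$, and $\tau$ and $S$ are bits. Since $\psi\le1$, a token $0$ remains $0$ until the next $\mathsf{start}$. A $\mathsf{start}$ overwrites all memory lines.

The selected modes of the registers and of the token do not depend on any $\beta$ or $U$. Given the instructions, their errors $e$ are therefore constants, as Section 5 requires.

*(d) Signal.* For $t\ge t_0$ let $Y_t=\tau_{t+1}\sigma_{t+1}$ if $\iota_t$ has a final operation, and $Y_t=0$ otherwise. A further circuit, with constant delay $d'$, drives the first output unit. It makes $y_{t+d'}$ equal to $Y_t$ if $Y_t\ne0$, and equal to a fresh fair sign otherwise. Thus $\mathbb E\,y_{t+d'}=\mathbb EY_t$.

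*(e) The mean.* Condition on the instructions, and suppose that the last $\mathsf{start}$ up to time $t$ occurs at time $t-L\ge t_0$. If $\iota_{t-L+1},\dots,\iota_t$ is not a path that reads $a_{t-L+1}\dots a_t$, then $Y_t=0$.

If it is such a path, then the registers evolve as in Section 5. The token $\tau_{t+1}$ is the product of all the brackets in the two tables. The sign $\sigma_{t+1}$ is the product of all the multipliers $\beta$ in them, negated if the path rejects. So $Y_t=\pm F_0\cdots F_k$. The sequence consisting of $\mathsf{start}$ and this path has probability $2^{-r(L+1)}$. By Corollary 1, its contribution to $\mathbb EY_t$ is its weight if it is a run, and $0$ otherwise.

Put $\lambda=1-2^{-r}$. The event that no $\mathsf{start}$ occurs in $[t_0,t]$ has probability $\lambda^{t-t_0+1}$. It remains to bound the weights of the runs with $L>t-t_0$. A weight is at most $2^{-r(L+1)}$ in absolute value. In a two-sided sequence of independent instructions, this is the probability that the run ends at time $t$ and directly follows a $\mathsf{start}$. These events are disjoint for different runs, and for $L>t-t_0$ they exclude a $\mathsf{start}$ in $[t_0,t]$. Hence the series for $\rho_t$ converges absolutely, and

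$$|\mathbb EY_t-\rho_t|\le2\lambda^{t-t_0+1}.$$

This gives the first assertion.

*(f) Averages.* The signal $y_t$ depends only on sources drawn before time $t$. Let $t'>t$. Except with probability $O(\lambda^{t'-t})$, some $\mathsf{start}$ is drawn after time $t$ and executed before the step that determines $y_{t'}$. Thus $y_{t'}$ agrees, up to this probability, with a bounded function of the sources drawn from time $t$ on. Such a function is independent of $y_t$.

It follows that $|\mathrm{Cov}(y_t,y_{t'})|=O(\lambda^{t'-t})$, and so $\mathrm{Var}(\bar y_T)=O(1/T)$. For periodic input, $\mathbb E\bar y_T$ differs from the average of $\rho_t$ over a period by $O(1/T)$. This proves the mean square bound. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along the squares $T=1,4,9,\dots$ Since $|y_t|=1$, the whole sequence converges. □

**Proof of Theorem 3:** Put $b=\lfloor0.45q\rfloor$ and $j=q-1-2b$. For $g=g(n)$ let

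$$H=g^b,\qquad G=g^j(g+1)/2.$$

For large $q$ these are integers with $G\le H\le g^{0.45q}$ and $G\le g^{0.1q+2}$, and

$$2GH^2=g^q+g^{q-1}. \tag{A3}$$

In this proof the constants in $O(\cdot)$ are independent of both $n$ and $q$. We use a machine without input that works in four phases.

1. It increments a counter to a nondeterministically chosen value $n\ge1$. This is its only choice. It computes $g$ and the truth value of $A_n$. If $A_n\notin I$ it gets stuck. Otherwise it clears all counters except one that holds $g$.
2. It computes $H$ and $G$ by repeated multiplication and one halving, and clears all other counters.
3. It counts $G$ down to $0$. After each decrement it moves $H$ from one counter to another, in alternating directions. One move consists of $H$ pairs of a decrement and an increment, followed by a zero test.
4. It clears all counters and accepts.

The number of counters is an absolute constant. There are $O(q)$ transitions, so $r=O(q)$. There is exactly one run for each $n$ with $A_n\in I$, and there are no other runs. Let $w_n>0$ be its weight. By Theorem 2 it suffices to show that the nonzero digits of $w_n$ lie in the $n$-th block.

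We have $g>n$ and $g\ge2$. By Section 2.2, Phase 1 therefore takes at most $g^a$ steps, where $a$ is independent of $n$ and $q$. We take $q$ so large that $b\ge a$. A multiplication with result $x$ takes $O(x)$ steps, and the successive results grow geometrically, so Phase 2 takes $O(H)$ steps. Thus Phases 1, 2 and 4 together take $O(H)$ steps, during which $s=O(H)$. Phase 3 takes $G(2H+O(1))$ steps, during which $H-1\le s\le H+G$.

Consequently the run has length $L=O(GH)$, the maximum of $s$ is $s_{\max}=O(H)$, and

$$D:=\sum_{\text{steps}}s=2GH^2+O(G^2H+H^2). \tag{A4}$$

Each $\gamma$ is a multiple of $2^{-6}$ and is at most $s_{\max}+1$. By Definition 4, $w_n$ is therefore an integer multiple of $4^{-D-(L+1)(r+6)}$, and $w_n\le4^{-D}(s_{\max}+1)^L$. Since $\log(s_{\max}+1)=O(qg)$, all nonzero digits of $w_n$ are at positions within $O(qgGH)$ of $D$. By (A3) and (A4), the distance of these positions from $g^q+g^{q-1}$ is

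$$O(G^2H+H^2+qgGH)=O\big(g^{0.65q+4}+g^{0.9q}+q\,g^{0.55q+3}\big).$$

For all sufficiently large $q$ this is at most $g^{q-1}$, simultaneously for all $g\ge2$. The positions then lie between $g^q=\|A_n\|$ and

$$g^q+2g^{q-1}\le(g+1)^q-2\le\|A_{n+1}\|-2.$$

□

**Proof of Corollary 2:** By Theorem 1, some Turing machine decides whether $A_n\in M_P$. Let $t_n$ be its running time on $n$, and put $g(n)=2^{\,n+t_1+\dots+t_n}$. This function is strictly increasing. Running the machine on $1,\dots,n$ yields $g(n)$ and the truth value of $A_n$ in space $O(\log g(n))$. Now apply Theorem 3. □

**Proof of Theorem 4:** We describe a deterministic counter machine. It first recovers $v$ from the periodic input, one symbol at a time. To obtain the $j$-th symbol, it copies $j-1$ into a spare counter and executes $\mathsf{skip}$ until it has consumed a $\#$. It then decrements the spare counter once per step. The zero test that ends this loop consumes the $j$-th symbol after the $\#$, and the machine has one such transition for each symbol. A binary symbol is appended to a number that codes the part of $v$ found so far. The symbol $\#$ shows that $v$ is complete.

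From then on the machine ignores its input and simulates enumerations of $Q^+$ and $Q^-$. If $v$ appears, it clears all counters and accepts or rejects accordingly. The number of counters is an absolute constant.

Consider the $|v|+1$ positions of the input period at which the machine may begin. If $v\in Q^+\cup Q^-$, there is exactly one run from each of them. Otherwise there is none. The average of $\rho_t$ over a period is the sum of the weights of these runs divided by $|v|+1$. It is positive for $v\in Q^+$, negative for $v\in Q^-$, and zero otherwise. Theorem 2 completes the proof. □

**Proof of Theorem 5:** We may assume that the noise level $\eta$ is rational and at most $1$. We start from $x_0=0$ and disturb only the hidden units. Let $\nu$ be their number, and let $z_t\in\mathbb R^\nu$ be the vector of their disturbed arguments. Then

$$z_t=F(z_{t-1},\omega_t)+\xi_t,\qquad F(z,\omega)=W\big(V\phi(z),\omega\big)+\theta.$$

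This holds also for $t=0$ if we put $z_{-1}=0$, because $\phi(0)=0$. The signal $y_t$ is a function $y(z_{t-1})$. Let the integer $B$ bound the absolute values of all components of $F$, and put $Q=[-B-1,B+1]^\nu$ and $\Lambda=2B+1$.

*(a) Choice of the noise.* For an integer $m$ define the polynomial

$$\kappa(u)=\frac1Z\Big(1-\frac{u^2}{\Lambda^2}\Big)^m,\qquad Z=\int_{-\eta}^{\eta}\Big(1-\frac{u^2}{\Lambda^2}\Big)^m du.$$

Let the components of the $\xi_t$ be independent of each other and of the sources, with density $\kappa$ on $[-\eta,\eta]$ and $0$ elsewhere. Then $z_t$ is a Markov chain on $Q$. Conditioning on the noise and using Definition 2, we find a time $t=O(N)$ with $|\mathbb E y_t-\rho|\le2^{-N-2}$, for every $m$.

*(b) A polynomial kernel.* We have $Z\ge\eta\,(1-\eta^2/(4\Lambda^2))^m$. So for $\eta\le|u|\le\Lambda$,

$$0\le\kappa(u)\le\varepsilon:=\frac1\eta\Big(\frac{\Lambda^2-\eta^2}{\Lambda^2-\eta^2/4}\Big)^m.$$

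For $z,z'\in Q$ define

$$\Pi(z,z')=\mathbb E_\omega\prod_{i=1}^{\nu}\kappa\big(z_i'-F_i(z,\omega)\big).$$

All arguments of $\kappa$ lie in $[-\Lambda,\Lambda]$. Hence $\Pi$ dominates the transition density of the chain, and $\int_Q\Pi(z,z')\,dz'\le(1+2\Lambda\varepsilon)^\nu$. Applying $\Pi$ a total of $t$ times from the point $0$ gives a function that dominates the density of $z_{t-1}$. Their $L^1$ distance is therefore at most $(1+2\Lambda\varepsilon)^{\nu t}-1$. For a suitable $m=O(N)$ this is at most $2^{-N-2}$. It suffices to integrate $y$ against this function.

*(c) Reduction to a matrix power.* Write $\Pi(z,z')=\sum_\alpha\Pi_\alpha(z)\,z'^{\alpha}$, where $\alpha$ ranges over $\{0,\dots,2m\}^\nu$. The required integral is $p^{\mathsf T}M^{t-1}w$, where

$$p_\alpha=\Pi_\alpha(0),\qquad M_{\alpha\alpha'}=\int_Qz^\alpha\,\Pi_{\alpha'}(z)\,dz,\qquad w_\alpha=\int_Qz^\alpha y(z)\,dz.$$

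The dimension of $M$ is $N^{O(1)}$.

For each outcome of the coins, $Q\times[-\frac12,\frac12]$ splits into finitely many rational simplices, independent of $N$, on whose interiors $F$ is affine and $y$ is constant. We map each of them affinely to the standard simplex. The entries are then obtained by expanding a fixed number of powers, with exponents $O(N)$, of fixed polynomials in a fixed number of variables, and by integrating monomials. The integral of a monomial over the standard simplex is a quotient of products of factorials. Thus all entries are rational, with numerators and a common denominator of $N^{O(1)}$ bits.

Sums, products and quotients of integers of this size are computable in space $O(\log N)$, as are factorials and products of two polynomials or matrices of this size (see [6, Section 2.2]). Powers are obtained by repeated squaring. The whole computation is a composition of $O(\log N)$ such operations, and it runs in space $(\log N)^{O(1)}$ if intermediate bits are recomputed on demand. □

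**Proof of Corollary 3:** To decide whether $A_n\in I$, apply Theorem 5 with $N=2\|A_{n+1}\|$, round as in Proposition 1(i), and scan the $n$-th block. Apart from computing the levels, this needs space $(\log\|A_{n+1}\|)^{O(1)}$. This proves (i). It also proves one direction of (ii), since there $\log\|A_{n+1}\|$ is polynomial in the length of $n$.

Conversely, let $I$ be in PSPACE. For some $j$ the function $g(n)=(n+1)^{\lceil\log_2(n+1)\rceil^j}$ satisfies the hypothesis of Theorem 3, which yields the network. □

**Proof of Proposition 4:** We may assume that $\eta$ is rational. Put $\xi^{\rm in}=\xi^{\rm hid}=0$. In cases (i) and (iii), let $\xi_t^{\rm out}$ round each component of $Vh_t$ down to a multiple of $\eta$. In case (i) this is a fixed perturbation, because the network is deterministic. In case (ii) put $\xi^{\rm out}=0$.

In each case $x_t$ is a Markov chain on a finite set of rational vectors. For a given state and given coins, the values of $U$ that lead to a given successor form a finite union of intervals with rational endpoints. So the transition probabilities are rational, and $\Phi(\zeta)=\sum_t\mathbb E[y_t]\,\zeta^t$ is a rational function with rational coefficients. Convergence of the averages implies $\rho=\lim_{\zeta\to1^-}(1-\zeta)\Phi(\zeta)$, and this limit is rational. □

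## Notes

1. One may also disturb the values that the hidden units emit. In the networks of Theorem 2, each output unit adds at most $k+5$ hidden units with weight $1$. Such disturbances can therefore be absorbed into $\xi^{\rm out}$ after dividing $\eta$ by $k+6$.
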